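# The Exact Low-Delay Capacity of Acknowledgment-Driven Switching in Multi-channel WLANs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much traffic a multi-channel WLAN can carry at small delay when both the backoff rule and the channel switching policy may be chosen freely. There are finitely many classes of $N$ buffered nodes with Poisson arrivals. Channels may differ in speed and in the loss probability seen by each class, and a collision lasts as long as a success. A node counts slots, but learns about other nodes only from its own acknowledgments, which may report the entire network state. Either nodes switch only upon an acknowledgment, or slots have fixed lengths and switching is unrestricted. Under these assumptions we determine the threshold exactly, with no decoupling approximation. It is a polytope built from Bianchi's maximum throughputs. Strictly inside it a static channel assignment attains mean backlog $O(\log^2N)$, and outside it every policy has mean backlog $\Omega(N)$. The same argument shows that infinite-population acknowledgment-based random access with a global clock has capacity exactly $1/e$ per channel. The best published upper bound known to us is $0.531$.**

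## I. Introduction

A node with a choice of channels should care both about signal quality and about how many others are contending. Wang and Liu [1] called the second effect *congestion diversity*, and asked which switching policy makes the best use of it. In a mean-field model with symmetric channels and large backoff windows, they showed that equal occupancy is optimal among unbiased policies. They also proposed two heuristics, switching after success (SAS) and switching after collision (SAC). Asymmetric channels and biased policies were left open.

Behind these questions lies a more basic one. The mean-field model assumes Bianchi's decoupling approximation [2], under which collisions are independent. But a policy that reacts to congestion is designed to create dependence, and dependence can be valuable: splitting algorithms, whose nodes listen to every slot, raise the throughput of slotted Aloha from $1/e$ to $0.487$ [3]. A decoupled model cannot tell us whether backoff and switching can obtain a similar gain.

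In this paper we answer the question in the exact stochastic model. Stability alone is too weak a criterion for the purpose, since a finite network can approach full utilization by letting nodes capture a channel in turn [4], at the price of delays that grow with the population. We therefore look for the loads that a large network can carry with small backlog or, by Little's law, small delay.

Our results, under the assumptions of Section II, are the following.

- We find the exact region of such loads over all backoff rules and switching policies, biased or not, with asymmetric channels and class-dependent loss probabilities (Theorem 3). Across its boundary the optimal backlog jumps from $O(\log^2N)$ to $\Omega(N)$. A static assignment attains the region, so reacting to congestion does not enlarge it.
- We show that the capacity of infinite-population acknowledgment-based access with a global clock is $1/e$ per channel (Theorem 2).

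For the infinite population, Goldberg, MacKenzie, Paterson and Srinivasan [5] achieved every rate below $1/e$ with a global clock and bounded expected delay. Goldberg, Jerrum, Kannan and Paterson [6] proved the upper bound $0.531$ for acknowledgment-based protocols. Memoryless backoff without a clock is unstable at every positive rate [7]. For finite populations, Raghavan and Upfal [8] showed that a class of protocols has long delays at some load below one, without locating the threshold. Decoupling has been justified asymptotically for buffered Aloha with fixed attempt probabilities [9], and stability of collision-free multi-channel CSMA is studied in [10].

Our upper bounds rest on an inequality for the probability that exactly one of many increasing events occurs. When each event is rarely the only one, Gladkov's inequality [11] bounds this probability by about $\sqrt2-1$. Fox, Kwan and Sauermann [12] obtained $1/e$ in the related setting of polynomials with nonnegative coefficients. The general bound that we need corresponds to a conjecture of Behague, Kuperus, Morrison and Wright on cross-Sperner systems [13, Conjecture 5.1]. We use it as a tool, and prove it in full because we know of no published proof.

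Section II gives the model. Section III bounds the success probability of a slot and treats the infinite population. Section IV states the multi-channel theorem and proves its converse part, and Section V gives a policy that attains the region.

## II. System Model and Preliminaries

There are $K$ channels and $M$ classes of $N$ nodes each. Every node has an infinite buffer and one transceiver. The system starts empty, no packet is discarded, and a node transmits only when it has a packet. All parameters other than $N$ are fixed, and constants may depend on them.

- **(A1)** Packets arrive at the nodes according to independent Poisson processes, of rate $\lambda_m/N$ at a node of class $m$.
- **(A2)** Time on channel $k$ is divided into slots. A slot lasts $\sigma_k>0$ if nobody transmits in it, and $T_k\ge\sigma_k$ otherwise. Simultaneous transmissions all fail. A lone transmission of class $m$ is acknowledged at the end of the slot with probability $r_{mk}\in[0,1]$, as decided by an independent *loss variable*.
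- **(A3)** The policy is *acknowledgment-driven*. A node's decisions are functions of its identity, the system parameters, random seeds drawn at time $0$ (private or shared), the slot index of its channel, the slots in which its own packets arrived, and the acknowledgments (ACKs) it has received. An ACK may carry any function of the past of the whole network.
- **(A4)** Either **(a)** a node changes channel only when it receives an ACK, or **(b)** $\sigma_k=T_k$ for all $k$. In case (b), nodes may use real time and may switch whenever they are not transmitting.

*Remark 1:* Assumption A2 is the slot model of [1], [2] with equal success and collision lengths, a simplification also made for the optimality result in [1]. Assumption A3 includes 802.11 DCF in the convention of those papers, where a timer steps once per slot. It also includes arbitrary window rules, queue-dependent rules and reserved slots. It excludes observing which slots were busy.

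Case (a) is a form of the nonpreemption assumption in [1]. It covers SAS, and also a controller that sees every queue and names the sender's next channel in each ACK. Case (b) covers SAC on slotted channels.

*Definition 1:* Let $B(t)$ be the number of packets in the system at time $t$. The *upper* and *lower mean backlog*, $\overline B$ and $\underline B$, are the upper and lower limits of $\frac1t\int_0^t\mathbb E B(u)\,du$ as $t\to\infty$.

If the number of attempts per slot were Poisson with a freely chosen mean $G$, a lossless channel $k$ would deliver at most

$$S_k=\max_{G>0}\frac{Ge^{-G}}{\sigma_ke^{-G}+T_k(1-e^{-G})}$$

packets per unit time. This is the large-population form of Bianchi's maximum throughput. The maximizer $G_k$ is the root in $(0,1]$ of $(1-G)e^G=1-\sigma_k/T_k$. Consequently

$$S_kT_k=e^{-G_k},\qquad S_k(T_k-\sigma_k)=1-G_k. \tag{1}$$

In case (b), $G_k=1$ and $S_k=1/(eT_k)$.

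*Definition 2:* $\Lambda$ is the set of $\boldsymbol\lambda\in\mathbb R_+^M$ for which there are $x_{mk}\ge0$ with

$$\lambda_m\le\sum_kx_{mk}r_{mk}S_k\quad\forall m,\qquad \sum_mx_{mk}\le1\quad\forall k.$$

## III. Single Slot Analysis

### A. The probability of a lone transmission

Conditional on the past, a slot can succeed with probability well above $1/e$. Two colliding packets that toss coins separate with probability $1/2$. We therefore bound the unconditional probability, using only the fact that additional packets never help a packet to leave.

*Lemma 1:* Let $F_1,\dots,F_h$ be families of subsets of $\{1,\dots,n\}$, at least two of them nonempty. Suppose that no member of $F_i$ is contained in a member of $F_l$ when $i\ne l$. Put $c_l=|F_l|/2^n$. Then there is $z>0$ with

$$\prod_{l=1}^h(1+c_lz)=z.$$

*Proof:* See Appendix A. ∎

*Theorem 1:* Let $A_1,\dots,A_h$ be increasing events of finitely many independent Bernoulli variables. Let $b$ be the probability that none occurs, and $c_i$ the probability that only $A_i$ occurs. If $c_i\le\delta$ for all $i$, where $\delta>0$, then for every $G\in[0,1]$,

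$$\sum_ic_i+(1-G)\,b\le e^{-G}+6\delta. \tag{2}$$

*Proof:* Write $c=\sum_ic_i$. We first show that

$$c\le 1/e+2\delta_0,\qquad \delta_0=\max_ic_i. \tag{3}$$

A Bernoulli variable with a dyadic parameter is an increasing function of fair bits, and both sides of (3) are continuous in the parameters. So we may assume that the variables are fair bits.

Suppose that (3) fails. Then $0<\delta_0<1/e$ and $\alpha:=c/\delta_0>2$. The sets $F_i=\{\text{only }A_i\text{ occurs}\}$ satisfy the hypothesis of Lemma 1. By concavity, $1+c_iz\ge(1+\delta_0z)^{c_i/\delta_0}$, so $(1+\delta_0z)^\alpha\le z$ for some $z>0$.

The minimum of $(1+\delta_0z)^\alpha/z$ is $c\,(1-1/\alpha)^{1-\alpha}$. Hence

$$c\le(1-1/\alpha)^{\alpha-1}\le e^{-1+\delta_0/c}\le e^{-1+e\delta_0}\le 1/e+2\delta_0,$$

where we used $e^x\le1+2x$ on $[0,1]$. This contradiction proves (3).

Now adjoin $j$ further events of probability $(1-G)/j$, independent of each other and of the original variables. Apply (3) and let $j\to\infty$. This gives

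$$e^{-(1-G)}\big(c+(1-G)b\big)\le 1/e+2\delta,$$

and (2) follows because $2e<6$. ∎

Suppose that $A_i$ is the event that node $i$ transmits in a given slot of channel $k$. The length $\ell$ of the slot has mean $T_k-(T_k-\sigma_k)b$. Taking $G=G_k$ in (2) and using (1), we obtain

$$P(\text{exactly one node transmits})\le S_k\,\mathbb E\ell+6\delta. \tag{4}$$

Thus the optimum of the decoupled model bounds every monotone system of small users.

### B. The infinite population

Let slots have fixed lengths, and fix the loss variables. A *reference system* consists of finitely many nodes, each with one packet and a *schedule*, that is, a set of non-overlapping slots. Each node that is present transmits in the slots of its schedule until it is acknowledged. The following comparison is of a kind familiar from [14].

*Lemma 2:* The set of nodes transmitting in any given slot can only grow if more nodes are present, or if arbitrary outside transmissions are added.

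*Proof:* Use induction on the starting times of the slots. A node transmits in a scheduled slot exactly when all its earlier attempts have failed. If such an attempt failed in the smaller system, it either was lost or met another transmission. By induction it also fails in the larger system. ∎

In the infinite-population model there are $K$ lossless channels with unit slots. Packets arrive in a Poisson process of rate $\lambda$, and each is a separate node that leaves when acknowledged. A packet observes nothing but failures until it leaves. An acknowledgment-based protocol therefore amounts to drawing a schedule for each packet, independently given the arrival times and any shared seeds. With a global clock, the law of a packet's schedule may depend on its arrival time.

*Theorem 2:* Under any such protocol, each slot of each channel is successful with probability at most $1/e$. Hence $\mathbb EB(t)\ge(\lambda-K/e)t$. With a global clock, the supremum of the rates that can be carried with bounded expected delay is exactly $K/e$.

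*Proof:* Fix $t$ and condition on the shared seeds. Replace the arrivals in $[0,t]$ by $n$ potential packets with i.i.d. arrival times and schedules, each present independently with probability $\lambda t/n$. As $n\to\infty$, this converges to the true system in total variation.

Condition on all the schedules. By Lemma 2, the event that packet $i$ transmits in a given slot is increasing in the presence indicators. Its probability is at most $\lambda t/n$. Theorem 1 with $G=1$ gives the first claim in the limit, and the second follows.

Finally, [5] gives a protocol with a global clock and bounded expected delay for every Poisson rate below $1/e$ on one channel. For $\lambda<K/e$, send each packet to a uniformly random channel and use that protocol. ∎

## IV. Multi-channel Analysis

We return to buffered nodes. Our main result is the following.

*Theorem 3:* Assume A1–A4.

(i) If $(1+\epsilon)\boldsymbol\lambda\in\Lambda$ for some $\epsilon>0$, then for all large $N$ there is a policy with $\overline B=O(\log^2N)$. It keeps every node on one channel forever.

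(ii) If $\boldsymbol\lambda\notin\Lambda$, there is $\kappa>0$ such that, for all large $N$, every policy has $\underline B\ge\kappa N$.

Part (i) is proved in Section V. For part (ii), the difficulty is that a buffered network is not monotone: a success may change a node's behavior arbitrarily. We avoid this by following each node only as far as its next ACK.

The set $\Lambda$ is compact, convex and closed under decreasing coordinates. So for $\boldsymbol\lambda\notin\Lambda$ there are $w_m\in[0,1]$ and $\epsilon>0$ with

$$\sum_mw_m\lambda_m\ge\sum_k\rho_kS_k+2\epsilon,\qquad \rho_k=\max_mw_mr_{mk}\le1.$$

Write $\nu_i$ and $w_i$ for the arrival rate and weight of node $i$. Let $\lambda^*=\sum_m\lambda_m$ and $T^*=\max_kT_k$. For a constant $\delta\in(0,1/2)$, put

$$L=\Big\lfloor\frac{\delta N}{\lambda^*T^*}\Big\rfloor,\qquad H=(L+1)T^*.$$

For large $N$ we have $\nu_iT^*L\le\delta$ and $\nu_iH\le2\delta$. Let $\mathcal F_t$ contain all the seeds and the history up to and including time $t$.

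*Lemma 3:* There are constants $\delta,\kappa_1>0$ such that, for all large $N$, all policies and all $t_0$,

$$\mathbb E\Big[\int_{t_0}^{t_0+H}B(t)\,dt\;\Big|\;\mathcal F_{t_0}\Big]\ge\kappa_1N^2\quad\text{on the event }\{B(t_0)\le\epsilon N/\lambda^*\}.$$

*Proof:* Condition on $\mathcal F_{t_0}$ throughout. Let $\mathcal E$ be the set of nodes that are empty at $t_0$. At most $B(t_0)$ nodes are missing from it, so

$$\sum_{i\in\mathcal E}w_i\nu_i\ge\sum_k\rho_kS_k+\epsilon. \tag{5}$$

**Case (b).** Call $i\in\mathcal E$ *present* if it has exactly one arrival in $(t_0,t_0+H]$. These events are independent, with probabilities $p_i\in[(1-2\delta)\nu_iH,\,2\delta]$. Give every node an independent uniform mark in this interval, to serve as its arrival time if it is present.

By A3, the mark determines the slots in which the node would transmit during the interval if it received no ACK. Take these as its schedule in a reference system.

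In the real system, a present node follows its schedule until its first ACK. All other transmissions can be regarded as outside transmissions in Lemma 2. So a packet that is still waiting in the reference system is still waiting in the real one.

Given the marks and loss variables, Theorem 1 applies to each slot of the reference system. A slot's own loss variable is independent of who transmits in it. The expected weight delivered in a slot of channel $k$ is therefore at most $\rho_k(1/e+12\delta)$. For $t\le H$, it follows that

$$\mathbb EB(t_0+t)\ge(1-2\delta)\,t\sum_{i\in\mathcal E}w_i\nu_i-\sum_k\frac{t}{T_k}\rho_k\Big(\frac1e+12\delta\Big).$$

By (5), this is at least $\epsilon t/2$ when $\delta$ is small. Integration over $t\le H$ proves the claim.

**Case (a).** A node of $\mathcal E$ stays on its channel until its next ACK. By (5), some channel $k$ satisfies

$$\Gamma:=\sum_{i\in\mathcal E\text{ on }k}w_i\nu_i\ge\rho_kS_k+\epsilon/K.$$

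We consider only these nodes, and drop the index $k$. Number the next $L$ slots starting after $t_0$ by $1,\dots,L$. The first starts at a known time $t_1\le t_0+T$, and the last ends by $t_0+H$.

*Step 1: Potential arrivals.* For each node $i$ and slot $s$, take an independent Poisson process of rate $\nu_i$ on $[0,T)$. A point $u$ is a real arrival if slot $s$ lasts longer than $u$. The length of a slot is determined at its start, so this gives the correct arrival law.

Call $i$ *present* if it has no arrival between $t_0$ and $t_1$, and exactly one point in these $L$ processes. The presence indicators $\omega_i$ are independent, with means $p_i\in[(1-2\delta)\nu_iTL,\,\delta]$.

Give each node an independent uniform mark $(s_i,u_i)\in\{1,\dots,L\}\times[0,T)$, which locates its point if it is present. Its schedule is the set of slots in which it would transmit if its only arrival were in slot $s_i$ and it received no ACK. By A3, the mark determines the schedule.

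*Step 2: Comparison.* The reference system contains only the present nodes. Slot $s$ has length $\ell_s=T$ if one of them transmits, and $\ell_s=\sigma$ otherwise. Node $i$ becomes *active* at the end of slot $s_i$ if $u_i<\ell_{s_i}$. It then follows its schedule, and ceases to be active when acknowledged.

Compare this system with one having more present nodes, or with the real system. In the latter, call a present node active if its packet has arrived and it has had no ACK since $t_0$.

We claim that the active set of the larger system contains that of the smaller at the start of each slot. If this holds at slot $s$, the larger system has all the transmitters of the smaller. Its slot is thus at least as long, and it has all the same new arrivals. Moreover, an attempt that fails in the smaller system fails in the larger. The claim follows by induction.

In particular, given the marks and loss variables, the event that $i$ transmits in slot $s$ is increasing in $\omega$. Its probability is at most $\delta$.

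*Step 3: Growth.* By (4), the expected weight delivered in slot $s$ of the reference system is at most $\rho S\,\mathbb E\ell_s+6\delta$.

Let $\ell_s^{(i)}$ be the length of slot $s$ when node $i$ is removed. It is independent of $(\omega_i,s_i,u_i)$, and it equals $\ell_s$ if $\omega_i=0$ or $s_i=s$. Hence $\mathbb E\ell_s^{(i)}\ge\mathbb E\ell_s-\delta T$, and the expected weight becoming active in slot $s$ is

$$\sum_i\frac{w_ip_i}{TL}\,\mathbb E\ell_s^{(i)}\ge(1-2\delta)\Gamma(\mathbb E\ell_s-\delta T)\ge\Gamma\,\mathbb E\ell_s-3\delta\lambda^*T^*.$$

The expected active weight therefore grows in each slot by at least

$$\eta_0:=\frac{\epsilon\min_k\sigma_k}{K}-\delta(3\lambda^*T^*+6),$$

which is positive for small $\delta$. Since $w_i\le1$, on average at least $\eta_0s$ nodes are active at the start of slot $s+1$. By Step 2, each holds a packet throughout the corresponding real slot, which lasts at least $\sigma$. The expected integral is thus at least $\sigma\eta_0L(L-1)/2$. ∎

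*Proof of Theorem 3(ii):* Let $\beta(t)=\int_0^t\mathbb EB(u)\,du$. Take expectations in Lemma 3, apply Markov's inequality, and integrate over $t_0\in[0,t]$. This gives

$$H\beta(t+H)\ge\kappa_1N^2\Big(t-\frac{\lambda^*\beta(t)}{\epsilon N}\Big).$$

Since $\beta(t)\le\beta(t+H)$ and $H=O(N)$, we conclude that

$$\underline B\ge\frac{\kappa_1N^2}{H+\kappa_1\lambda^*N/\epsilon}=\Omega(N).\qquad∎$$

*Remark 2:* With one class and no losses, the threshold is $\sum_kS_k$. It is approached by dividing the load in proportion to $S_k$. For symmetric channels this is the equal split of [1], now shown to be optimal in the sense of Theorem 3 against biased and adaptive policies as well.

For asymmetric channels the split is not proportional to bandwidth. With the timing parameters of [1], and $T_k$ equal to the length of a success, channels of 1 and 10 Mbps have $S_k\approx76$ and $521$ packets per second. The ratio is about $1:6.9$.

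## V. A Policy That Attains the Region

The policy below uses $N$ and $\boldsymbol\lambda$. It serves batches in geometrically shrinking windows, a standard device (see [5], [15]), and gives the rare leftover packets reserved slots.

### A. Channel assignment

Let $x_{mk}$ witness $(1+\epsilon)\boldsymbol\lambda\in\Lambda$, and ignore classes with $\lambda_m=0$. Divide the nodes of class $m$ among the channels in proportion to $x_{mk}r_{mk}S_k$, rounding to integers and placing none where this product is zero.

The channels now operate separately, so fix one and drop the index $k$. For large $N$, the total rates of the classes on it are bounded by constants $a_m>0$ with

$$\gamma:=\sum_m\frac{a_m}{r_mS}<1.$$

### B. Contention within a channel

Choose $\eta\in(0,1)$ with $\gamma(1+\eta)^2/(1-\eta)+2\eta<1$. Let $C_1,C_2,C_3$ be large constants, chosen in this order, and put

$$q=\lceil C_1\ln N\rceil,\qquad \Delta=C_3\ln^2N,\qquad \theta_m=1-(1-\eta)r_me^{-G},\qquad n_{mj}=(1+\eta)a_m\Delta\,\theta_m^{\,j}.$$

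A *frame* is a fixed sequence of slots, made of three parts.

1. For each class $m$, there is a *contention window* of $\lceil n_{mj}/G\rceil$ slots for each $j=0,1,\dots$ with $n_{mj}\ge q$.
2. For each class, there are then $\lceil C_2\ln N\rceil$ *clean-up windows* of $2q$ slots.
3. Finally there are $\lfloor\eta\Delta/T\rfloor$ *reserved slots*.

A *cycle* consists of $J=\lceil MN/\lfloor\eta\Delta/T\rfloor\rceil$ frames. Every node owns one reserved slot in each cycle.

In every frame but the last of a cycle, the first packet to reach a node joins the *batch* of the next frame. There it is sent in a uniformly random slot of each window of its class, until it is acknowledged.

All other packets, and batch packets that fail throughout their frame, enter the node's *reserve queue*. A node sends a packet in its reserved slot if this queue was nonempty when the cycle began. The first frame of each cycle has an empty batch, which prevents an overload from sustaining itself.

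The policy satisfies A3 and A4, so Theorem 3(i) follows from the next statement.

*Proposition 1:* Under this policy, $\overline B=O(\log^2N)$.

*Proof:* See Appendix B. ∎

## VI. Conclusion

Under A1–A4, the optimum predicted by the decoupled model is the exact threshold between polylogarithmic and linear backlog. Signal quality matters through the assignment of nodes to channels. Reacting to congestion through acknowledgments cannot move the threshold, however much the acknowledgments report.

The proof leaves open the behavior on the boundary of $\Lambda$, and three extensions of the model:

1. switching after a collision when idle and busy slots differ in length;
2. successes that last longer than collisions, as with RTS/CTS;
3. transmission lengths that depend on the node.

In the first two our monotone comparison fails, so a gain over the decoupled optimum is not ruled out there.

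## Appendix A
## Proof of Lemma 1

We show that the power series

$$\Phi(z)=\Big(\prod_{l}(1+c_lz)-z\Big)^{-1}$$

has nonnegative coefficients. The polynomial in parentheses has degree at least two, so $\Phi$ has a finite, positive radius of convergence. By Pringsheim's theorem [16, Theorem IV.6], a series with nonnegative coefficients is singular at its radius of convergence. That radius is then the required $z$.

We will realize the coefficients as relative dimensions of vector spaces. The recursion that results is Shearer's recursion [17] for a power of a path. Bounding a family through the positivity of such a series is the method of Levenshtein's bound on codes without overlaps [18]. Related non-containment conditions along a path appear in [19].

**Step 1: The algebra.** Fix an integer $\bar a\ge1$, and let

$$R=\mathbb F_2[X_{j,a}:1\le j\le n,\ 1\le a\le\bar a+1]\,/\,(X_{j,a}^2\text{ for all }j,a).$$

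The variables with second index $a$ form *block* $a$. Write $R_{<a}$, $R_{\le a}$, $R_{\ge a}$, $R_{>a}$ and $R_{(a,d]}$ for the unital subalgebras generated by the indicated blocks. Each block contributes a tensor factor of dimension $2^n$. A product of subspaces means the span of the products of their elements.

In characteristic two every linear form in $R$ has square zero, so linear substitutions define algebra homomorphisms. For $x\subseteq\{1,\dots,n\}$, put

$$u_a^x=\prod_{j\in x}X_{j,a},\qquad v_a^x=\prod_{j\in x}(X_{j,a}+X_{j,a-1}),\qquad\text{where } X_{j,0}=0.$$

For $a\le\bar a$ and $f\in R$, substitute $X_{j,a}\mapsto X_{j,a}+X_{j,a+1}$ for all $j$. Write the result uniquely as $\sum_yu_a^yf_y$ with $f_y\in R_{<a}R_{>a}$, and define $D_a^yf=f_y$. These linear maps have three properties.

- **(D1)** $D_a^y(gf)=g\,D_a^yf$ if $g$ does not involve block $a$.
- **(D2)** $D_a^yv_a^x=0$ unless $y\subseteq x$, and $D_a^xv_a^x=1$.
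- **(D3)** $D_a^y(v_{a+1}^xf)=0$ unless $x\subseteq y$.

The first two are immediate. The third holds because the substitution sends $v_{a+1}^x$ to $u_a^x$.

**Step 2: The subspaces.** For $a=1,\dots,\bar a$ in turn, and for $1\le l\le h$, we will choose subspaces $W_{a,l}\subseteq R_{<a}$. Order the pairs $(a,l)$ lexicographically. For $a\le d$, define

$$E^d_{a,l}=\sum_{x\in F_l}v_a^x\,W_{a,l}\,R_{(a,d]},\qquad I_{d,l}=\sum_{(a,i)\le(d,l)}E^d_{a,i}\subseteq R_{\le d},$$

and let $I_{0,l}=0$. Define also the linear *test*

$$\tau_{a,l}f=\big(D_a^yf \bmod I_{a-1,l}R_{>a}\big)_{y\in F_l}.$$

We require two properties.

- **(W1)** $R_{<a}=I_{a-1,l}\oplus W_{a,l}$.
- **(W2)** $\tau_{a',i}$ vanishes on $W_{a,l}$ for all $a'\le a-2$ and all $i$.

They hold for $a=1$ with $W_{1,l}=\mathbb F_2$.

**Step 3: Independence.** Suppose that W1 and W2 hold for all $a\le d$. Consider

$$f=\sum_{a\le d}\ \sum_l\ \sum_{x\in F_l}v_a^x\,\xi_{a,x},\qquad \xi_{a,x}\in W_{a,l}R_{(a,d]},$$

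with the $\xi_{a,x}$ not all zero. The families are disjoint, so $x$ determines $l$.

Among the nonzero $\xi_{a,y}$, with $y\in F_l$, choose one as follows: first take $l$ as large as possible, then $a$ as large as possible, and then $y$ maximal under inclusion. We claim that $\tau_{a,l}f\ne0$.

Put $\mathcal I=I_{a-1,l}R_{>a}$. Apply $D_a^y$ to a term $v_{a'}^x\xi_{a',x}$ with $\xi_{a',x}\ne0$ and $x\in F_i$. Necessarily $i\le l$. There are four cases.

- If $a'<a$, then $(a',i)\le(a-1,l)$. The term lies in $I_{a-1,l}R_{\ge a}$, so by D1 its image lies in $\mathcal I$.
- If $a'=a$, then $\xi_{a,x}$ does not involve block $a$. By D1 and D2, the image vanishes unless $y\subseteq x$. That forces $i=l$ by hypothesis, and then $x=y$ by maximality. For $x=y$ the image is $\xi_{a,y}$.
- If $a'=a+1$, then by D3 the image vanishes unless $x\subseteq y$. That would force $i=l$, contrary to the choice of $a$.
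- If $a'\ge a+2$, then $v_{a'}^x$ and $R_{(a',d]}$ lie in $R_{>a}$. By D1 and W2, the image lies in $\mathcal I$.

Therefore $D_a^yf\equiv\xi_{a,y}\pmod{\mathcal I}$. By W1, the subspaces $W_{a,l}R_{>a}$ and $\mathcal I$ meet only in zero. This proves the claim.

In particular $f\ne0$. So the sum of the spaces $E^d_{a,l}$ is direct, and

$$\dim E^d_{a,l}=|F_l|\cdot\dim W_{a,l}\cdot2^{n(d-a)}. \tag{6}$$

**Step 4: Continuing the construction.** Let $U$ be the sum of the $E^d_{a,l}$ with $a\le d-1$. Let $\tau$ be the joint map $(\tau_{a,l})_{a\le d-1,\ l\le h}$, restricted to $R_{\le d}$. Step 3 shows that $\tau$ is injective on $U$.

For $a\le d-1$, the map $D_a^y$ sends $R_{\le d}$ into $R_{<a}R_{(a,d]}$. By W1 and (6), the image of $R_{\le d}$ under $\tau_{a,l}$ therefore has dimension at most $\dim E^d_{a,l}$. Hence $\operatorname{rank}\tau\le\dim U$, and

$$R_{\le d}=U\oplus\ker\tau.$$

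Since $U\subseteq I_{d,l}$, we can choose a complement $W_{d+1,l}$ of $I_{d,l}$ in $R_{\le d}$ that lies inside $\ker\tau$. It satisfies W1 and W2, which completes the induction.

**Step 5: Counting.** Put $Q_{a,l}=1-2^{-na}\dim I_{a,l}\ge0$ for $l\ge1$, so that $Q_{0,l}=1$. Put also $Q_{0,0}=1$, and $Q_{a,0}=Q_{a-1,h}$ for $a\ge1$. Directness, (6) and W1 give

$$Q_{a,l}=Q_{a,l-1}-c_l\,Q_{a-1,l}\qquad(1\le a\le\bar a,\ 1\le l\le h).$$

This recursion determines the $Q_{a,l}$, and $\bar a$ was arbitrary. Its solution is therefore nonnegative for all $a$.

The series $\Phi_l=\sum_{a\ge0}Q_{a,l}z^a$ satisfy $(1+c_lz)\Phi_l=\Phi_{l-1}$ and $\Phi_0=1+z\Phi_h$. Thus $\Phi_h=\Phi$, and $\Phi$ has nonnegative coefficients. ∎

## Appendix B
## Proof of Proposition 1

A frame has $\Theta(\Delta)$ slots. So every frame lasts $\Theta(\Delta)$ and every cycle lasts $\Theta(N)$, deterministically.

**Step 1: One frame.** Suppose that the batch has at most $n_{m0}$ packets of each class $m$. We claim that, with probability $1-O(N^{-4})$, the whole batch is delivered and the frame lasts at most $\Delta$.

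Consider a contention window entered by at most $n=n_{mj}$ packets. Its duration and its number of survivors can only grow if packets are added, so assume that there are $\lfloor n\rfloor$. The expected number of survivors is $n(1-r_me^{-G})+O(1)$. The expected duration is

$$\frac nG\big(\sigma e^{-G}+T(1-e^{-G})\big)+O(1)=\frac{ne^{-G}}S+O(1).$$

Attach an independent loss variable to each packet's attempt. Changing one packet's slot and loss variable changes either quantity by $O(1)$. By the bounded differences inequality [20], the following bounds fail with probability $e^{-\Omega(q)}$, which is at most $N^{-5}$ for large $C_1$:

$$\text{survivors}\le\theta_mn,\qquad\text{duration}\le(1+\eta)\,ne^{-G}/S.$$

There are $O(\log N)$ contention windows. If the bounds hold in all of them, fewer than $q$ packets of each class remain, and the windows together last at most

$$\sum_m\frac{(1+\eta)e^{-G}n_{m0}}{S(1-\theta_m)}=\gamma\,\frac{(1+\eta)^2}{1-\eta}\,\Delta.$$

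In each clean-up window, a remaining packet succeeds with conditional probability at least $r_m/2$. For large $C_2$, all of them succeed except with probability $O(N^{-4})$. For large $C_3$, the clean-up windows last at most $\eta\Delta$. So do the reserved slots, and the claim follows from the choice of $\eta$.

**Step 2: One cycle.** Packets arriving during a frame do not affect its duration. Given a duration of at most $\Delta$, the number of class-$m$ arrivals is Poisson with mean at most $a_m\Delta$. It exceeds $n_{m0}$ with probability $e^{-\Omega(\Delta)}$.

The first batch of a cycle is empty, and $J=O(N)$. Let $\mathcal D$ be the event that some batch packet of the cycle fails throughout its frame. Induction over the frames gives $P(\mathcal D)=O(N^{-3})$, conditionally on any past.

**Step 3: The reserve queues.** Fix a node of class $m$. Let $Z$ be the number of packets entering its reserve queue during a cycle. Conditionally on the past, its arrivals in the $J$ frames are dominated by independent Poisson variables $V_1,\dots,V_J$ of mean $\mu=\Theta(\Delta/N)$. Thus

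$$Z\le V_J+\sum_{f<J}(V_f-1)^++\mathbf 1_{\mathcal D}\sum_fV_f.$$

Since $J\mu=O(1)$, the first two terms have second moments $O(\mu)$. By Cauchy–Schwarz, the third has second moment $O(N^{-3/2})$. So there is $\mu'=O(\Delta/N)$ with $\mathbb EZ\le\mathbb EZ^2\le\mu'$, conditionally on any past.

Let $Y_s$ be the length of the reserve queue at the start of cycle $s$. Then $Y_{s+1}=Y_s-\chi_s+Z_s$, where $\chi_s\in\{0,1\}$ has conditional mean $r_m\mathbf 1\{Y_s>0\}$. Since $\chi_s\le Y_s\chi_s$, squaring gives

$$\mathbb EY_{s+1}^2\le\mathbb EY_s^2-(r_m-2\mu')\,\mathbb EY_s+\mu'.$$

Summing over $s$ shows that the average of $\mathbb EY_s$ over any initial run of cycles is at most $\mu'/(r_m-2\mu')=O(\Delta/N)$.

During cycle $s$ the queue holds at most $Y_s+Z_s$ packets, and all cycles last $\Theta(N)$. The reserve queues of the $O(N)$ nodes therefore contribute $O(\Delta)$ to $\overline B$.

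Every other packet in the system arrived in the current or the previous frame, hence within the last $O(\Delta)$ units of time. These packets also contribute $O(\Delta)$. Summing over the channels gives $\overline B=O(\log^2N)$. ∎
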